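# Approximate Average-Reward Planning Is EXP-Complete with Two Controllable Variables and PSPACE-Complete with One

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy existence under average rewards is EXP-complete for fully observable Markov decision processes (MDPs) given by probabilistic operators with circuit conditions. In many applications the agent influences only a few state variables, and the others form a Markov chain with its own independent random choices. We determine how far this restriction lowers the complexity. With two controllable Boolean variables, distinguishing optimal average reward 0 from 1 is EXP-complete, even with two operators and a lazy random walk on the hypercube as the environment. The number two is the least possible unless PSPACE = EXP. With one controllable variable, any environment, and rewards in $[0,1]$, the optimal average reward can be approximated to inverse polynomial additive error in polynomial space, although the exact problem stays EXP-complete. The lower bound for two variables survives when the walk restarts with probability 1/2 at every step, and in that case discounted rewards can be approximated in polynomial space.

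## 1 Introduction

A Markov decision process models an agent that acts repeatedly under uncertainty. When the activity has no foreseeable end, the natural measure of a policy is its reward per unit time. In AI planning the states are described by Boolean variables, and the actions by operators that test and change them.

Often the agent can change very few of the variables. A controller may switch a machine on and off, but it has no say in the prices and demands that make this worthwhile. Exogenous events are part of the process-oriented planning of Boutilier and Puterman [1995], and exogenous state variables have been exploited in reinforcement learning [Dietterich *et al.*, 2018; Maran *et al.*, 2026]. Wan *et al.* [2024] represent every finite MDP as one with exogenous inputs, but without making the controllable part small.

Policy existence is P-complete for explicit MDPs [Papadimitriou and Tsitsiklis, 1987] and EXP-complete for concise ones [Littman, 1997]. Rintanen [2001] established EXP-completeness under average rewards. His reduction gives half of the variables of a formula to the policy and lets chance flip the other half. For the opposite extreme, a single operator, he proved PSPACE-hardness and suspected that the problem is easier than EXP. He also called for useful restrictions that put planning in PSPACE.

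We ask how much control is needed to get from the one extreme to the other. Our main result is that two controllable variables suffice, even for distinguishing average reward 0 from 1. The remaining variables need not do any computation: at each step a random one of them is given a random value. We then show that this lower bound is tight unless PSPACE = EXP. With one controllable variable, approximation is in PSPACE. If the controllable variables have only three joint values, it is in PSPACE to decide whether the optimal average reward is positive. We know of no earlier classification by the number of controllable variables.

The lower bound uses two known ideas. One is to replace an opponent by chance, as in the three hardness results above. The other is to repeat a test that almost never completes [Freivalds, 1981; Condon and Lipton, 1989]. What has to be added is a way of steering and orienting a reversible random walk with only four controllable states.

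The closest precursor of the upper bound is the work of Chen and Goldberg [2018]. They relate optimal stopping to network flows and approximate it with a number of nested expectations that is independent of the horizon. We allow any number of switches, arbitrary probabilistic effects on the controllable variable, and average rewards. We reduce this problem to a packing linear program, whose constraints compare potentials in the manner of Rost [1971].

Section 2 defines the planning problems, and Section 3 collects the complexity-theoretic tools. Section 4 contains the results and their proofs, and Section 5 states what remains open.

## 2 Probabilistic Planning with Few Controllable Variables

### 2.1 Concise MDPs

We use the representation of Rintanen [2001]. A state is a valuation of a set $P$ of Boolean variables.

**Definition 1 (Concise MDP)** *An* operator *is a pair $\langle C,E\rangle$ of a Boolean circuit $C$, the precondition, and a set $E$ of effects. An* effect *$\langle c,f\rangle$ consists of a circuit $c$ and an explicitly listed probability distribution $f$ on sets of literals. Two different effects that can produce complementary literals must have mutually exclusive conditions.*

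*A* concise MDP *consists of an initial state, a set of operators, and for each operator a reward and a circuit describing the states in which that reward is paid.*

An operator is applicable where its precondition is true. Each of its effects with a true condition then draws a set of literals, independently of the other effects, and these literals are made true.

Throughout, the state is fully observable, all numbers are rationals in binary, rewards lie in $[0,1]$, and every state has an applicable operator.

Let $r_t$ be the reward at time $t$. The *average reward* of a policy is $\limsup_N \frac1N\sum_{t<N}\mathbb E\,r_t$, and $g(M)$ denotes its maximum over all policies for $M$. For $0<\delta<1$ the *discounted reward* is $\delta\sum_t(1-\delta)^t\,\mathbb E\,r_t$. Both criteria have optimal deterministic stationary policies. The discounted reward of a stationary policy tends to its average reward as $\delta\to0$ [Puterman, 1994, Chapters 6, 8 and 9].

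### 2.2 Controllable Variables

**Definition 2 (Controllable variables)** *Let $P$ be partitioned into $X$ and $Z$. The variables in $X$ are the* controllable variables *if there is a set $E_0$ of effects mentioning only $Z$ such that every operator has the form $\langle C,E_0\cup E'\rangle$, where the effects in $E'$ change only $X$.*

*The MDP has at most $k$* controllable values *if a given set of $k$ valuations of $X$ contains the initial one and cannot be left.*

Preconditions, rewards and the conditions in $E'$ may read all variables. We write states as $(z,x)$. The component $z$ is a Markov chain, the *environment*, with a transition matrix $T$ that no policy can influence. Given the current state and operator, the next values of $z$ and $x$ are independent.

**Example 2.1** Let $x$ say whether a generator is running, and let $z$ describe the weather and the market. Attempts to start or stop the generator may fail, with costs and success probabilities that depend on $z$. This MDP has one controllable variable. ■

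The lower bound needs only the following environments.

**Definition 3 (Random walk)** *The* random walk *on $n$ variables starts with all of them false. Its only effect makes a uniformly chosen one of the $2n$ literals true. The* random walk with restarts *does this with probability $1/2$, and otherwise makes all $n$ variables false.*

### 2.3 Computational Problems

We consider three problems.

- The *exact problem* asks whether $g(M)\ge c$ for a given rational $c$.
- The *approximation problem* asks for a number within $\varepsilon$ of $g(M)$, where $1/\varepsilon$ is an integer given in unary.
- The *gap problem* asks for $g(M)$ under the promise that it is 0 or 1.

All three can be solved in exponential time, by linear programming on the explicit MDP [Rintanen, 2001, Theorem 11].

## 3 Complexity Classes

PSPACE and EXP denote polynomial space and deterministic time $2^{\mathrm{poly}(n)}$. We call the gap problem or the approximation problem complete for a class if it can be solved within the resources of the class and every language in the class has a polynomial-time many-one reduction to the gap problem.

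A computation is *parallelizable* if it can be done with polynomially many processors in time polynomial in the logarithm of the input length and in $1/\varepsilon$. It then needs only space polynomial in these two quantities [Borodin, 1977]. The explicit form of a concise MDP is exponentially long, but each of its bits is computable in polynomial space. Hence a parallelizable computation on the explicit MDP takes space polynomial in the concise input.

Rational arithmetic, sorting and graph reachability are parallelizable. So are matrix inversion and determinants of matrices whose entries are univariate polynomials [Borodin *et al.*, 1983].

A *packing program* is a linear program $\max\{w\cdot y: Ay\le a,\ y\ge0\}$ with nonnegative $A$, $a$ and $w$. Approximating a finite optimum of such a program within a factor $1-\varepsilon$ is parallelizable [Luby and Nisan, 1993]. This bound does not depend on the magnitudes of the coefficients, which can first be scaled, truncated and rounded to a polynomial range.

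## 4 Complexity Results

Table 1 gives the results. Hardness carries over to lower rows, and membership to higher rows.

| controllable values | exact | approximation | gap |
|---|---|---|---|
| 1 (no variable) | PSPACE (L4) | PSPACE | PSPACE |
| 2 (one variable) | EXP (T13) | PSPACE (T12) | PSPACE |
| 3 | EXP | open | PSPACE (T14) |
| 4 (two variables) | EXP | EXP | EXP (T7) |

Table 1: Completeness results, with references to the lemmas and theorems.

We begin with the case of no control. The argument is the standard one used for plan evaluation by Littman *et al.* [1998]. It also confirms Rintanen's suspicion about a single operator.

**Lemma 4** *Without controllable variables, all three problems are PSPACE-complete.*

*Proof:* The one-operator MDPs of Rintanen [2001, Lemma 8] have no controllable variables and, with the reward set to 1, have average reward 0 or 1. This gives hardness.

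For membership, let $r(z)$ be the largest reward available at $z$. Then $g(M)$ is the limit, as $\delta\to0$, of the entry of $\delta(I-(1-\delta)T)^{-1}r$ at the initial state. By Cramer's rule this entry is a quotient of two polynomials in $\delta$, both determinants. The limit is the quotient of their coefficients at the lowest power that occurs in the denominator. This computation is parallelizable. □

The main lower bound starts from the usual circuit for a computation table.

**Lemma 5** *For every language $\mathcal L$ in EXP there is a constant $\Delta$, and for every word $w$ an acyclic circuit $\Gamma$, with the following properties.*

1. *Every gate is a constant, an AND with three inputs, or an OR with two inputs of which at most one is true.*
2. *Every gate is incident to at most $\Delta$ wires.*
3. *Gates and wires have names of $m=\mathrm{poly}(|w|)$ bits. The valid names, the kind of a gate, its wires, and the ends of a wire are computable in polynomial time.*
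4. *The output gate is true if and only if $w\in\mathcal L$.*

*Proof:* Take a one-tape exponential-time machine for $\mathcal L$ that accepts by idling in a fixed cell with a fixed symbol. Include the machine state in the content of the scanned cell. For each time, cell and content, let a gate say that the cell has this content at this time. These gates are constants at time 0 and at the two ends of the tape.

Every other such gate is a disjunction over the triples of neighbouring contents, one step earlier, that yield the content. Each triple is an AND, and at most one of them is true. Write the disjunction as a chain of binary ORs starting from the constant false. □

We next draw $\Gamma$ in the hypercube so that a walk cannot jump between different parts of it.

**Lemma 6** *Let $\ell=8m+8$ and $n=8m+4\Delta$. Replace every wire of $\Gamma$ by a path of $\ell$ edges. The resulting graph is isomorphic to an induced subgraph of the $n$-cube that avoids the all-false valuation. Membership in this subgraph, and the gate or the wire and position represented by a member, are computable in polynomial time.*

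*Proof:* Identify a valuation with its set of true variables. Reserve one block of $4m$ variables for names of gates and another for names of wires. Encode a name by $2m$ variables of its block, two for each bit, with disjoint pairs for the values 0 and 1. Write $\alpha(v)$ and $\beta(e)$ for the codes of gate $v$ and wire $e$. Each of two different codes in one block has at least two elements that the other lacks.

A *half-wire* is a pair $(v,e)$ in which $v$ is an end of $e$. Its *colour* records the index of $e$ among the wires at $v$, and which end of $e$ the gate $v$ is. There are $2\Delta$ colours, and half-wires that share a gate or a wire have different colours. Give each colour two private variables $t,t'$.

The half-wire $(v,e)$ becomes the following path of $4m+4$ edges. Start at $\alpha(v)$. Add $t$, then $t'$, then the elements of $\beta(e)$ in a fixed order. Remove the elements of $\alpha(v)$ in a fixed order, then $t'$, then $t$. The path ends at $\beta(e)$, where the two halves of the wire meet.

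Every point of this path contains all of $\alpha(v)$ or all of $\beta(e)$. Its parts in the two blocks are subsets of $\alpha(v)$ and $\beta(e)$. We check that any two points that are not consecutive on a half-wire have Hamming distance at least 2.

- Along one half-wire only $t$ and $t'$ are flipped twice, and all $4m$ other flips lie between their two flips.
- An endpoint contains a complete code. Every point of a half-wire that does not end there lacks two elements of this code.
- Interior points of half-wires with different colours each contain a private variable that the other lacks.
- Different half-wires with the same colour have different gates and different wires. A point on one contains a complete code, and every point on the other lacks two elements of it.

To decode a valuation, read off a complete code, generate the half-wires at that gate or wire, and compare. □

**Theorem 7** *With two controllable variables the gap problem is EXP-complete. This holds even if there are two operators, both without preconditions, their effects on the controllable variables are deterministic, rewards are 0 or 1 and depend only on the controllable variables, and the environment is the random walk. It holds equally for the random walk with restarts.*

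*Proof:* Let $\Gamma$ be as in Lemma 5, and let the environment walk on the cube of Lemma 6. The vertices of the embedded graph are called *points*. The *bottom* of a wire is the gate that supplies its value, and the *top* is the gate that reads it. Number the positions on a wire from 0 at the top to $\ell$ at the bottom.

The two input wires of an OR gate get the *types* 0 and 1, and all other wires get type 0. On a wire of type $\tau$, position $j$ gets the *label* $c_j$, where
$$c_0=0,\qquad c_1=\tau,\qquad c_{j+2}=1-c_j .$$
Since $\ell$ is divisible by 4, we have $c_\ell=0$. Hence we can consistently give every gate the label 0.

The four controllable values are 0, 1, *idle* and *failed*. The initial value is *idle*. The reward is 1 unless $x$ is *failed*. Call a state $(z,x)$ *engaged* if $z$ is a point with label $x$, or if $z$ is the output gate and $x$ is not *failed*. For $i\in\{0,1\}$, operator $o_i$ changes $x$ as follows.

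| current state | new value of $x$ |
|---|---|
| $x$ is *failed* | *failed* |
| any other state that is not engaged | *idle* |
| engaged at interior position $j$ of a wire | $c_{j+1}$ |
| engaged at an AND gate | 0 |
| engaged at an OR gate | $i$ |
| engaged at a constant true | *idle* |
| engaged at a constant false | *failed* |

By Lemmas 5 and 6 these rules are computable in polynomial time. So circuits for the corresponding effects can be constructed in polynomial time.

*Suppose that the output of $\Gamma$ is true.* At every true OR gate, let the policy choose $o_i$ such that the input wire of type $i$ comes from a true gate. Call a point *good* if it is a true gate, or an interior point of a wire whose bottom is true. We show by induction on time that the state is engaged only at good points.

The initial state is not engaged. Let $(z,x)$ be followed by an engaged state $(z',x')$. If $z'$ is the output gate, it is good. Otherwise $x'$ is the label of $z'$, so $x'\in\{0,1\}$. Then $(z,x)$ was engaged, and $z$ is good by induction. The step was not a restart, because the all-false valuation is not a point. As the subgraph is induced, either $z'=z$, and we are done, or $z'$ is next to $z$ on a wire. There are two cases.

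- Let $z$ be at interior position $j$. Then $x'=c_{j+1}\ne c_{j-1}$. So $z'$ is at position $j+1$, which is good.
- Let $z$ be a gate. If $z'$ lies on a wire with bottom $z$, it is good. Otherwise $z'$ is at position 1 of an input wire of $z$, and this wire has type $x'$. Its bottom is true: at a true AND gate all inputs are true, and at an OR gate the policy chose the type.

Thus the state is never engaged at a constant false, and the reward is 1 at every step.

*Suppose that the output of $\Gamma$ is false.* Fix any policy and any history in which failure has not occurred. We describe a continuation of the walk that leads to failure.

First let the walk go to the output gate, in at most $n$ steps. Unless failure has already occurred, the state is then engaged at a false gate. At a false AND gate the new value of $x$ is 0, and some input wire, necessarily of type 0, has a false bottom. At a false OR gate the new value is some $i$, and the input wire of type $i$ has a false bottom. Let the walk follow this wire down. The state remains engaged at every position, including the bottom gate. Repeating this leads to a constant false, and then to failure.

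The continuation has at most $K=n+2^m\ell+1$ steps, and each has probability at least $1/(4n)$. So after every history, failure occurs within $K$ steps with probability at least $(4n)^{-K}$. Hence it occurs almost surely, and every policy has average reward 0. □

Conditional lower bounds on policy size are known for general concise MDPs [Allender *et al.*, 2002; Liberatore, 2004]. Theorem 7 gives one for two controllable variables. It applies to the *concise policies* of Rintanen [2001, Definition 7], in which circuits choose the operator and update a finite memory.

**Corollary 8** *Unless PSPACE = EXP, for every polynomial $q$ there is an MDP $M$ of the kind in Theorem 7 such that $g(M)=1$ and every concise policy of size at most $q(|M|)$ has average reward 0.*

*Proof:* A concise policy and $M$ together form a Markov chain of exponential size. The proof of Lemma 4 evaluates this chain in polynomial space. If the claim failed for $q$, trying all policies of size at most $q(|M|)$ would solve the gap problem of Theorem 7 in polynomial space. □

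Failure in Theorem 7 may take doubly exponential time, which a discount factor of polynomial length cannot detect. For the walk with restarts this makes a difference in complexity.

**Lemma 9** *Suppose that there are two controllable variables and that the environment is the random walk with restarts. Given $\delta$ in binary and $b$ in unary, the optimal discounted reward can be computed to within $2^{-b}$ in polynomial space.*

*Proof:* Let $z_0$ be the all-false valuation. For $w\in[0,1]^4$, let $\Psi(w)_x$ be the optimal discounted reward from $(z_0,x)$ when the process ends at its first return to $z_0$, with continuation value $w_{x'}$ if it returns to $(z_0,x')$. The map $\Psi$ is a contraction of $[0,1]^4$ with factor $1-\delta$ in the maximum norm. Its fixed point consists of the optimal values at $z_0$.

The probability of no return within $q$ steps is at most $2^{-q}$. So depth-first evaluation to depth $q$ computes $\Psi(w)$ to within $2^{-q}$ in polynomial space. Iterate $\lceil(b+1)/\delta\rceil$ times, rounding to $q$ bits each time. The error is at most $e^{-b-1}+2^{1-q}/\delta$. This is at most $2^{-b}$ for $q=b+2+\lceil\log_2(1/\delta)\rceil$. □

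We now show that one controllable variable does not suffice for Theorem 7. The algorithm works on the following normal form. For a $2\times2$ zero-one matrix $A$ without a zero row and for $a\in\mathbb R^2$, put $(A\circ a)_x=\max\{a_{x'}:A_{xx'}=1\}$. Let $\mathbf 1=(1,1)^{\mathsf T}$.

**Definition 10 (Network)** *A* network *has a finite set of nodes and a nonnegative matrix $Q$ on them, with row sums at most 1 and $Q^t\to0$. Each node $u$ carries a vector $b(u)\in\mathbb Q^2$ and a matrix $A(u)$ as above. The* value *$V$, which assigns a vector in $\mathbb R^2$ to every node, is the solution of*
$$V=b+A\circ QV. \tag{1}$$
*With $G=(I-Q)^{-1}$, the* variation *at a node $u_0$ is $\omega=(G\,|b_1-b_0|)(u_0)$.*

Here $A$ acts at each node separately, and $Q$ acts on each of the two components separately. The right side of (1) is monotone in $V$. Since $Q^t\to0$, its iterates converge to the unique solution from every starting point.

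The idea of the next lemma is to replace each maximum by a sum. This makes (1) linear, but counts twice whatever is common to the two components. The variable $y(u)$ removes a common amount at node $u$, and the best choice of these amounts is a packing problem.

**Lemma 11** *For an explicit network with rational data, computing $V(u_0)_x$ to within $\varepsilon\omega$ is parallelizable.*

*Proof:* Subtracting $\min(b_0,b_1)\mathbf 1$ from $b$ subtracts $(G\min(b_0,b_1))\mathbf 1$ from $V$. So we may assume $\min(b_0,b_1)=0$. Writing $\sigma a=a_0+a_1$, we then have $b\ge0$, $V\ge0$ and $\omega=(G\sigma b)(u_0)$.

At each node, let the zero-one row vector $\kappa$ mark the columns of $A$ that equal $\mathbf 1$. Let $L=A-\mathbf 1\kappa$, which has at most one 1 in each column. For $a\ge0$,
$$A\circ a\le La+(\kappa a)\mathbf 1,\quad\text{with equality if }\min(a_0,a_1)=0, \tag{2}$$
$$\sigma(La)+\kappa a\le\sigma a. \tag{3}$$
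By (3), $\sigma(QLU)\le Q\,\sigma U$ for all $U\ge0$. So $(QL)^t\to0$, and $H=(I-QL)^{-1}=\sum_t(QL)^t$ is nonnegative.

For a real function $y$ on the nodes, the linear equations
$$U=QW-y\mathbf 1,\qquad W=b+LU,\qquad h=y+\kappa U+Qh \tag{4}$$
therefore have a unique solution, in which $U=H(Qb-y\mathbf 1)$. Put $V^y=W+h\mathbf 1$. Call $y$ *feasible* if $y\ge0$ and $U\ge0$, that is, if
$$y\ge0\quad\text{and}\quad H(y\mathbf 1)\le HQb. \tag{5}$$

*Every feasible $y$ satisfies $V^y\ge V$.* By (4), $QV^y=U+(y+Qh)\mathbf 1$. By (2),
$$b+A\circ QV^y\le b+LU+(\kappa U+y+Qh)\mathbf 1=V^y.$$
Iterating the monotone right side of (1) from $V^y$ gives the claim.

*Some feasible $y$ satisfies $V^y=V$.* At each node let $\mu$ be the smaller component of $QV$, and define
$$U=QV-\mu\mathbf 1,\qquad W=b+LU,\qquad h=\kappa U+\mu,\qquad y=\mu-Qh.$$
The smaller component of $U$ is 0. So equality holds in (2), and (1) gives $V=W+h\mathbf 1$. Applying $Q$ yields $U=QW-y\mathbf 1$, and hence all of (4) holds. This equation also shows that $y$ is the smaller component of $QW$. As $W\ge0$, we get $y\ge0$, so $y$ is feasible.

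The number $\Phi(y)=V^y(u_0)_x$ is an affine function of $y$, say $\Phi(y)=\Phi(0)-w\cdot y$. We have shown that
$$V(u_0)_x=\Phi(0)-\mathrm{OPT},\qquad \mathrm{OPT}=\max\{w\cdot y: y\text{ satisfies (5)}\}.$$
Setting a coordinate of $y$ to 0 preserves (5). So we may delete the coordinates at which $w$ is negative, and what remains is a packing program. Its coefficients and $\Phi(0)$ are obtained by matrix inversion.

Since $V\ge0$, we have $\mathrm{OPT}\le\Phi(0)$. For $y=0$ both $U$ and $W$ are nonnegative, and (3) and (4) give
$$\sigma W+\kappa U\le\sigma b+Q\,\sigma W .$$
Move $Q\,\sigma W$ to the left and multiply by the nonnegative matrix $G$. This gives $\sigma W+h\le G\sigma b$, and so $\Phi(0)\le\omega$. Approximating OPT within a factor $1-\varepsilon$ therefore gives additive error at most $\varepsilon\omega$. □

**Theorem 12** *With one controllable variable and an arbitrary environment, the approximation problem is PSPACE-complete.*

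*Proof:* Hardness is by Lemma 4. For membership we turn the explicit MDP, by a parallelizable computation, into a network with variation at most 9.

*Discounting.* Let $N$ be the number of states, let $D$ be the product of all denominators in the input, and let $\Lambda=(2DN)^N$. Fix a deterministic stationary policy. By Cramer's rule its discounted reward is $\varphi(\delta)/\psi(\delta)$, for integer polynomials whose coefficients have absolute sum at most $\Lambda$. The quotient is bounded, so after cancelling a power of $\delta$ we have $|\psi(0)|\ge1$. The average reward is then $\varphi(0)/\psi(0)$.

For $\delta\le1/(2\Lambda)$ we have $|\psi(\delta)|\ge1/2$ and $|\varphi(\delta)\psi(0)-\varphi(0)\psi(\delta)|\le2\Lambda^2\delta$. So the two rewards differ by at most $4\Lambda^2\delta$. Take $\delta=\varepsilon/(8\Lambda^2)$, whose length is polynomial in the explicit input. The optimal discounted reward is then within $\varepsilon/2$ of $g(M)$.

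The optimal discounted values $V(z)\in\mathbb R^2$ satisfy $V(z)=F_z\big((1-\delta)(TV)(z)\big)$, where
$$F_z(a)_x=\max_o\,\big[\delta r+(1-p)a_0+pa_1\big].$$
The maximum is over the operators $o$ applicable in $(z,x)$. Here $r$ is the reward of $o$, and $p$ is the probability that the controllable variable is true afterwards.

*Removing probabilistic effects.* Fix $(z,x)$. Let $(p_1,\rho_1),\dots,(p_k,\rho_k)$, with $p_1<\dots<p_k$, be the vertices of the upper boundary of the convex hull of the points $(p,\delta r)$. The slopes $s_j=(\rho_{j+1}-\rho_j)/(p_{j+1}-p_j)$ decrease. Moving from vertex $j$ to vertex $j+1$ changes the bracket above by $(p_{j+1}-p_j)(s_j+a_1-a_0)$. The positive changes come first, and therefore
$$F_z(a)_x=\rho_1+p_1a_1+(1-p_k)a_0+\sum_{j<k}(p_{j+1}-p_j)\max(a_0,s_j+a_1).$$

The weights on the right sum to 1. So $F_z(a)_x-\rho_1$ is the expectation of a random function of one of the forms $a_0$, $a_1$ and $\max(a_0,s+a_1)$. Put $s=0$ for the first two forms. The numbers $\rho_j$ lie in $[0,\delta]$, and they first rise and then fall. Hence
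$$\mathbb E|s|=\sum_j|\rho_{j+1}-\rho_j|\le2\delta .$$
Draw these functions independently for $x=0$ and $x=1$, and call their parameters $s^0$ and $s^1$. This gives a random map $C:\mathbb R^2\to\mathbb R^2$ with polynomially many outcomes.

*Factoring $C$.* We write each outcome as a composition of at most five maps of the form $a\mapsto b+A\circ a$. The *cost* of such a composition is the sum of the numbers $|b_1-b_0|$.

Suppose that at most one component of $C$ is a maximum, and let $s$ be its parameter, or 0 if there is none. First add $s$ to $a_1$. Then apply the appropriate zero-one matrix, and subtract $s$ from every component that merely copies $a_1$. These are two maps, with cost at most $2|s|$.

Suppose that both components are maxima and $s^0\le s^1$. Apply
$$a\mapsto(\max(a_0,s^0+a_1),\,a_1)\quad\text{and then}\quad a\mapsto(a_0,\,\max(a_0,s^1+a_1)).$$
The composition is $C$, and each of the two maps is of the preceding kind. If $s^0>s^1$, exchange the roles of $s^0$ and $s^1$, and swap the two components at the end. In all cases the cost is at most $2(|s^0|+|s^1|)$.

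*The network.* For each $z$ create an entry node and an exit node, both with $A=I$.

- At the entry node, $b$ consists of the numbers $\rho_1$ for $x=0$ and $x=1$. Its row of $Q$ draws $C$.
- Each outcome of $C$ leads through a chain of nodes for its factors, outermost factor first, to the exit node.
- At the exit node $b=0$. It leads to the entry node of $z'$ with weight $(1-\delta)T(z,z')$.

At the entry nodes, (1) is the optimality equation for $V$. One passage from entry to exit has expected cost at most $\delta+8\delta$, and the expected number of passages is $1/\delta$. So $\omega\le9$.

Lemma 11 with accuracy $\varepsilon/18$ now gives $g(M)$ to within $\varepsilon$. To obtain a short output, run the procedure with $\varepsilon/2$ and round. By Section 3, the whole computation takes polynomial space. □

Theorem 12 cannot be made exact unless PSPACE = EXP.

**Theorem 13** *With one controllable variable the exact problem is EXP-complete.*

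*Proof:* Take $\Gamma$ from Lemma 5 and regard truth values as the numbers 0 and 1. Add constants $-1$ and $0$. Also add a root, whose value is $+1$ if the output is true and $-1$ otherwise. Give every node a list of five successors:

- for the root, the output gate twice, then $-1,0,0$;
- for an AND gate, its inputs, then $-1,-1$;
- for an OR gate, its inputs, then $0,0,0$;
- for a constant, itself, then $0,0,0,0$.

The value of an AND gate is the maximum of 0 and the sum over its successors. The value of every other node equals that sum.

The environment holds a node $v$, initially the root, and a counter $t$, initially $d=2^m+1$. While $t>0$, it makes moves of two steps each. The first step draws a uniform index in $\{1,\dots,5\}$. The second replaces $v$ by the successor with this index and decrements $t$. When $t=0$, the node $v$ is a constant and stays fixed. The environment also tosses a fair coin at every step.

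The controllable variable $x$ is initially 1. One operator leaves it alone. The other sets it to 0 if $v$ is an AND gate and a move is about to begin, and leaves it alone otherwise. Once $t=0$, the reward is 1 if $x\cdot\mathrm{val}(v)=1$, it is 0 if $x\cdot\mathrm{val}(v)=-1$, and otherwise it is the value of the coin. So the average reward is $\frac12+\frac12\mathbb E[x\cdot\mathrm{val}(v)]$, with $x$ and $v$ taken at $t=0$.

Suppose that a move begins in a reachable pair $(v,t)$ with $x=1$. By induction on $t$, the optimal value of this expectation is $5^{-t}\mathrm{val}(v)$. Thus $g(M)=\frac12+\frac12\,5^{-d}\,\mathrm{val}(\text{root})$. This is at least $\frac12$ if and only if the output is true. □

Finally, Theorem 7 needs all four of its controllable values, unless PSPACE = EXP.

**Theorem 14** *With at most three controllable values, deciding whether $g(M)>0$ is in PSPACE.*

*Proof:* An *end component* is a nonempty set of states, each with a nonempty set of applicable operators, that is closed and strongly connected under these operators [de Alfaro, 1997]. We have $g(M)>0$ if and only if some reachable end component contains a state and operator with positive reward. Indeed, the recurrent classes of an optimal stationary policy are end components. Conversely, a policy can reach such a component with positive probability and then choose among its operators uniformly.

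Every end component lies over a recurrent class $R$ of the environment. We treat these classes in parallel. For a set $S$ of states over $R$, let $S^*$ be its largest subset in which every state has an operator that surely stays in the subset. If $S^*$ is nonempty, it contains a state over every $z\in R$. The same is true of every end component over $R$.

Let $S$ initially contain all states over $R$. While $S^*\ne\emptyset$, choose a bottom strongly connected component $B$ of $S^*$ under the operators that stay in $S^*$. Record $B$ with these operators, and replace $S$ by $S^*\setminus B$.

Each recorded $B$ is an end component, and every end component within $S$ is either part of $B$ or disjoint from it. So every end component is part of a recorded one. Each round removes a state over every $z$, so there are at most three rounds.

It remains to parallelize the computation of $S^*$. In the first round $S^*=S$. Afterwards $S$ omits a state over every $z$. Say that an operator *leaves* a set if it has a possible successor outside the set. Mark $s\in S$ if every operator applicable in $s$ leaves $S$. Mark it also if, for a single marked state $s'$, every applicable operator leaves $S\setminus\{s'\}$. Marking is a reachability computation, and no marked state is in $S^*$. Let $S'$ be the unmarked part of $S$.

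Call a controllable value $x$ *blocked* at $z$ if $(z',x)\notin S'$ for some successor $z'$ of $z$. By the independence in Definition 2, an operator applied over $z$ leaves $S'$ if and only if it can produce a value blocked at $z$.

If all values are blocked at some $z$, then $S^*$ has no state over $z$, and so $S^*$ is empty. Otherwise at most two values are blocked at each $z$, and one of them is blocked by a state outside $S$. The other, if there is one, is blocked by a state outside $S$ or by a single marked state. So every state of $S$ from which all operators leave $S'$ has been marked, and $S^*=S'$. □

## 5 Conclusions

Limiting the number of variables that an agent can influence puts approximate average-reward planning in PSPACE when there is one such variable. With two, the problem is as hard as it is in general. A simple environment does not help, since the lower bound holds for a random walk that mixes in polynomial time. For the walk with restarts, average rewards are strictly harder to approximate than discounted rewards, unless PSPACE = EXP.

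Two questions remain open. With three controllable values we have classified the exact problem and the gap problem, but not the approximation problem. With one controllable variable, Theorem 12 handles inverse polynomial error, while the instances of Theorem 13 require doubly exponentially small error. We do not know whether singly exponentially small error can be achieved in polynomial space.

## References

[Allender *et al.*, 2002] Eric Allender, Sanjeev Arora, Michael Kearns, Cristopher Moore, and Alexander Russell. A note on the representational incompatibility of function approximation and factored dynamics. In *Advances in Neural Information Processing Systems 15*, 2002.

[Borodin, 1977] Allan Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6(4):733–744, 1977.

[Borodin *et al.*, 1983] Allan Borodin, Stephen Cook, and Nicholas Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 58:113–136, 1983.

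[Boutilier and Puterman, 1995] Craig Boutilier and Martin L. Puterman. Process-oriented planning and average-reward optimality. In *Proceedings of IJCAI-95*, pages 1096–1103, 1995.

[Chen and Goldberg, 2018] Yilun Chen and David A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[Condon and Lipton, 1989] Anne Condon and Richard J. Lipton. On the complexity of space bounded interactive proofs. In *Proceedings of FOCS-89*, pages 462–467, 1989.

[de Alfaro, 1997] Luca de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[Dietterich *et al.*, 2018] Thomas G. Dietterich, George Trimponias, and Zhitang Chen. Discovering and removing exogenous state variables and rewards for reinforcement learning. arXiv:1806.01584, 2018.

[Freivalds, 1981] Rūsiņš Freivalds. Probabilistic two-way machines. In *Proceedings of MFCS-81*, pages 33–45, 1981.

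[Liberatore, 2004] Paolo Liberatore. On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, 21:551–577, 2004.

[Littman, 1997] Michael L. Littman. Probabilistic propositional planning: Representations and complexity. In *Proceedings of AAAI-97*, pages 748–754, 1997.

[Littman *et al.*, 1998] Michael L. Littman, Judy Goldsmith, and Martin Mundhenk. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.

[Luby and Nisan, 1993] Michael Luby and Noam Nisan. A parallel approximation algorithm for positive linear programming. In *Proceedings of STOC-93*, pages 448–457, 1993.

[Maran *et al.*, 2026] Davide Maran, Davide Salaorni, and Marcello Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

[Papadimitriou and Tsitsiklis, 1987] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

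[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 1994.

[Rintanen, 2001] Jussi Rintanen. Complexity of probabilistic planning under average rewards. In *Proceedings of IJCAI-01*, 2001.

[Rost, 1971] Hermann Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14:1–16, 1971.

[Wan *et al.*, 2024] Jia Wan, Sean R. Sinclair, Devavrat Shah, and Martin J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
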